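\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{The Ericson Transition in the Unitary Case: A Short Proof without Supersymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When many resonances overlap, an off-diagonal element of a chaotic scattering matrix becomes Gaussian. K\"ohnes, Che, Dietz and Guhr derived this law and its first correction from a supersymmetric integral. We give an elementary proof in their setting, the Heidelberg model with broken time-reversal invariance and infinitely many bound states. The only input is the Poisson kernel. A column of the scattering matrix is fixed by a random linear equation, so its density follows from a change of variables. The cross--section distribution is then a single residue of a rational function. Expanding it gives the Gaussian, the first correction and the moments, with remainders that are uniform in the channel number and the transmission coefficients. For many weak channels we recover the known formulae. For arbitrary channels the correction has one additional term.
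\end{abstract}
\maketitle

\textit{Introduction} ---
Ericson argued that strongly overlapping resonances lead to Gaussian scattering amplitudes and exponentially distributed cross--sections \cite{Ericson}. Leading order calculations of moments supported this picture for nuclei \cite{AWM} and quantum graphs \cite{PW}. The approach to this limit was determined by K\"ohnes, Che, Dietz and Guhr for broken time-reversal invariance \cite{KCDG,KCDG2}, and by K\"ohnes and Guhr for the other two symmetry classes \cite{KG}. These works start from a characteristic function computed with supersymmetry \cite{Kumar,Nock}. In Refs.~\cite{KCDG,KCDG2}, a singularity of the integrand is removed, the channel factor is approximated, and each moment is expanded by Watson's lemma. The truncated moments are then resummed and converted to densities by Fourier and Hankel transforms.

We prove the results of Ref.~\cite{KCDG} without any of these steps, by working with densities throughout. We first determine the distribution of an entire column of the scattering matrix, which is simpler than that of one element. This uses a linear instance of the Kac--Rice formula, a tool that Fyodorov applied to eigenvectors of non-Hermitean matrices \cite{FyodorovKR}, and the simplest case of a determinant average of Fyodorov and Khoruzhenko \cite{FK}. Both are proved below. In related work, reflection eigenvalues were studied with the Poisson kernel \cite{VK}, and exact distributions of transmitted power and of intensities were found with supersymmetry \cite{RFW,FS}.

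\textit{Scattering process and Heidelberg approach} ---
A Hamiltonian $H$ with $N$ bound states, coupled to $M$ channels by the columns of an $N\times M$ matrix $W$, has the scattering matrix
\begin{align}
S=1-2\pi i\,W^\dagger\left(E-H+i\pi WW^\dagger\right)^{-1}W .
\end{align}
As in Ref.~\cite{KCDG}, $H$ belongs to the GUE with variance $\nu^2/N$, and $W^\dagger W$ is diagonal and positive. The energy $E$ is inside the bulk of the spectrum. The limit $N\to\infty$ is taken first, at fixed $M$ and $W^\dagger W$. The average $\langle S\rangle$ is then diagonal and defines the transmission coefficients $T_c=1-|\langle S_{cc}\rangle|^2\in(0,1]$. We fix two channels $a\neq b$ and write $S_{ab}=x_1+ix_2$ and $\sigma_{ab}=|S_{ab}|^2$.

\textit{Ericson regime and statement of the result} ---
The overlap of the resonances is measured by the Weisskopf parameter $\Xi$. We use the notation
\begin{align}
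\tau=2\pi\Xi=\sum_{c=1}^M T_c,\qquad
\eps=\frac1\tau,\qquad
\sigma_0=\frac{T_aT_b}{\tau},\qquad
\kappa=\frac1\tau\sum_{c=1}^M T_c^2\le1,\qquad
\alpha=1-T_a-T_b+\frac\kappa2 .
\end{align}
The Gaussian limit and its correction are both contained in the following statement.

\medskip
\noindent\textbf{Theorem.} \textit{In the model above, the phase of $S_{ab}$ is uniform and independent of its modulus. For every integer $\ell\ge0$ and all sufficiently large $\tau$, the density $f$ of $\eta=\sigma_{ab}/\sigma_0$ satisfies}
\begin{align}\label{eq:main}
f(\eta)=e^{-\eta}\left(1+\frac{\alpha}{\tau}\left(\eta^2-4\eta+2\right)\right)
+\cO\!\left(\frac{1}{\tau^2(1+\eta)^{\ell}}\right),\qquad \eta\ge0 .
\end{align}
\textit{The implied constant and the threshold for $\tau$ depend only on $\ell$, not on $M$ or the $T_c$.}
\medskip

\textit{Poisson kernel and starting point} ---
We quote one result. In the limit described above, $S$ converges in distribution to the Poisson kernel \cite{MPS}, whose density with respect to the Haar measure on $U(M)$ is proportional to $|\det(1-\langle S\rangle^\dagger S)|^{-2M}$. Indeed, a fixed block of $(E-H)^{-1}$ becomes matrix Cauchy distributed \cite{FKN}, and this gives the Poisson kernel for arbitrary couplings, see Sec.~IV of Ref.~\cite{Brouwer}. By Sec.~V of the same paper, an equivalent statement is that, up to constant phases of its rows, $S$ is distributed as
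\begin{align}\label{eq:poisson}
S=r+t\,(V+r)^{-1}t,\qquad r=\diag\left(\sqrt{1-T_c}\right),\qquad t=\diag\left(\sqrt{T_c}\right),
\end{align}
with $V$ Haar distributed on $U(M)$. This holds for every $M$ and $\tau$. It only disposes of the limit $N\to\infty$ and involves no Ericson asymptotics. The constant phases will not matter, since the phase of $S_{ab}$ turns out to be uniform. With the unit vector $e_b$, Eq.~\eqref{eq:poisson} says that
\begin{align}\label{eq:linear}
S_{ab}=\sqrt{\sigma_0}\,z_a,\qquad\text{where}\qquad (V+r)z=\sqrt\tau\,e_b .
\end{align}

\textit{Distribution of a column} ---
Put $T_b'=1$ and $T_c'=T_c$ for $c\ne b$, and define the weights
\begin{align}\label{eq:weights}
p_c=T_c'\int_0^1dy\prod_{d\neq c}(1-yT_d').
\end{align}
Their sum is $1-\prod_d(1-T_d')=1$. We claim that $z\in\mathbb C^M$ has the density
\begin{align}\label{eq:column}
\frac{M!}{\pi^M}\,\frac{\sum_cp_c|z_c|^2}{|z|^{2M+2}}\;\delta\bigl(\Phi(z)\bigr),\qquad
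\Phi(z)=\eps\sum_cT_c|z_c|^2+2\sqrt\eps\,r_b\,\mathrm{Re}\,z_b-1 .
\end{align}
The constraint $\Phi=0$ expresses flux conservation.

Consider $(V+r)z=J$ with a general source $J$, and put $\psi=J-rz$. A linear substitution gives $\delta(z-(V+r)^{-1}J)=|\det(V+r)|^2\,\delta(Vz-\psi)$. For fixed $z$, the vector $Vz$ is uniform on the sphere of radius $|z|$. Averaging over $V$, we find that the solution has the density
\begin{align}\label{eq:KR}
\frac{(M-1)!}{\pi^M|z|^{2M-2}}\;\delta\left(|z|^2-|\psi|^2\right)\,
\Bigl\langle|\det(V+r)|^2\Bigm|Vz=\psi\Bigr\rangle .
\end{align}
As an identity of measures in $(z,J)$ this is Fubini's theorem, so it holds for almost every $J$. For $J\ne0$ the surface $|z|=|\psi|$ is a nondegenerate ellipsoid that avoids the origin. Hence both the law of the solution and the measure \eqref{eq:KR} are weakly continuous in $J\neq0$, and we may set $J=\sqrt\tau\,e_b$. Then $|z|^2-|\psi|^2=\tau\Phi$.

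To evaluate the conditional average, let the columns of $F$ and $F'$ be orthonormal bases of $z^\perp$ and $\psi^\perp$. Given $Vz=\psi$, we have $VF=F'U$ with $U$ Haar distributed on $U(M-1)$. The product of $V+r$ with the unitary matrix $(z/|z|,F)$ is $(\sqrt\tau\,e_b/|z|,\,F'U+rF)$. Expansion along the first column yields
\begin{align}\label{eq:minor}
|\det(V+r)|^2=\frac{\tau}{|z|^2}\,|\det(BU+A)|^2,\qquad B=\Pi F',\qquad A=\Pi rF,
\end{align}
where $\Pi$ deletes row $b$. The average over $U$ is, see \textit{Appendix A},
\begin{align}\label{eq:FK}
\left\langle|\det(BU+A)|^2\right\rangle=M\int_0^1dy\,\det\left((1-y)BB^\dagger+yAA^\dagger\right).
\end{align}
With $w=\Pi rz/|z|=-\Pi\psi/|\psi|$ we have $BB^\dagger=1-ww^\dagger$ and $AA^\dagger=\Pi r^2\Pi^\dagger-ww^\dagger$. The same rank one term occurs in both. Thus the matrix on the right of Eq.~\eqref{eq:FK} is $\diag(1-yT_c)_{c\ne b}-ww^\dagger$, with determinant
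\begin{align}
\prod_{d\ne b}(1-yT_d)\left(1-\sum_{c\ne b}\frac{1-T_c}{1-yT_c}\,\frac{|z_c|^2}{|z|^2}\right)
=\sum_{c}\frac{T_c'|z_c|^2}{|z|^2}\prod_{d\ne c}(1-yT_d').
\end{align}
Here we wrote $1=\sum_c|z_c|^2/|z|^2$ in the bracket. The conditional average is therefore $M\tau|z|^{-4}\sum_cp_c|z_c|^2$, which proves Eq.~\eqref{eq:column}. Since this density depends on $z_a$ only through $|z_a|$, the assertion about the phase follows.

\textit{Exact cross--section distribution} ---
We may assume $M\ge\tau\ge3$. The density of $\eta=|z_a|^2>0$ is $\pi$ times the integral of Eq.~\eqref{eq:column} over the $z_c$ with $c\ne a$. We insert
\begin{align}
\frac{M!}{|z|^{2M+2}}\,\delta(\Phi)=\int_0^\infty dv\,v^{M+1}\int_{-i\infty}^{i\infty}\frac{du}{2\pi i}\;e^{-v(|z|^2+u\Phi)} .
\end{align}
The integrals over the $z_c$ are now independent Gaussian ones. They have variances $1/(v(1+\eps T_cu))$, and only $z_b$ has a nonzero centre, at $-\sqrt\eps\,r_bu/(1+\eps T_bu)$. We obtain
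\begin{align}\label{eq:line}
f(\eta)=\int_{-i\infty}^{i\infty}\frac{du}{2\pi i}\,L\int_0^\infty dv\,(vh+v^2j)\,e^{-vq}
=\int_{-i\infty}^{i\infty}\frac{du}{2\pi i}\,L\left(\frac{h}{q^2}+\frac{2j}{q^3}\right)
\end{align}
with the rational functions
\begin{align}\nonumber
L(u)&=\prod_{c\ne a}\frac{1}{1+\eps T_cu},&
q(u)&=\eta(1+\eps T_au)-u-\frac{\eps r_b^2u^2}{1+\eps T_bu},\\
h(u)&=\sum_{c\ne a}\frac{p_c}{1+\eps T_cu},&
j(u)&=p_a\eta+\frac{\eps p_br_b^2u^2}{(1+\eps T_bu)^2}.
\end{align}
On the imaginary axis $\mathrm{Re}\,q\ge\eta$, the functions $h$ and $j$ are bounded, and $L$ is integrable because $M\ge3$. This justifies the calculation. One first replaces $\delta$ by a narrow Gaussian, for which Fubini's theorem applies, and then removes it by dominated convergence, locally uniformly in $\eta>0$.

Unitarity gives $f=0$ for $\sigma_0\eta\ge1$. For $0<\sigma_0\eta<1$, the quadratic polynomial $(1+\eps T_bu)q$ has a positive constant term and a negative leading coefficient. It thus has one negative zero and one positive zero $u_0$,
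\begin{align}\label{eq:quadratic}
(1+\eps T_bu)\,q=\eta(1+\eps T_au)(1+\eps T_bu)-u(1+\eps u)
=(u_0-u)\left(\frac{\eta}{u_0}+\eps(1-\sigma_0\eta)u\right).
\end{align}
The integrand in Eq.~\eqref{eq:line} is $\cO(|u|^{-2})$ at infinity, and $u_0$ is its only pole in the right half plane. Closing the contour there gives
\begin{align}\label{eq:residue}
f(\eta)=-\Res_{u=u_0}\;L\left(\frac{h}{q^2}+\frac{2j}{q^3}\right).
\end{align}
This formula is exact. The whole transition is read off by Taylor expansion in $\eps$.

\textit{Derivation of the Gaussian} ---
The inequalities $(1-y)^{T}\le1-yT\le e^{-yT}$ show that the integral in Eq.~\eqref{eq:weights} lies between $1/(\tau+2)$ and $1/(\tau-1)$. Hence $p_c=\eps T_c'(1+\cO(\eps))$, and in particular $\sum_{c\ne a}p_cT_c=\kappa+\cO(\eps)$.

Let $0<\eta\le\tau^{1/4}$. The remaining range only contributes to the remainder in Eq.~\eqref{eq:main}, see \textit{Appendix B}. On the circle $|u-\eta|=1$ we have $\eps(1+|u|)^2=\cO(\sqrt\eps)$. With $\rho=\eps^2(1+\eta)^4$, Taylor expansion of $\ln L$, $q$, $h$ and $j$ gives
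\begin{align}\nonumber
L&=e^{-u}\left(1+\eps\left(T_au+\tfrac12\kappa u^2\right)+\cO(\rho)\right),&
q&=\eta-u+\eps\left(T_a\eta u-r_b^2u^2\right)+\cO(\rho),\\\label{eq:taylor}
h&=1-\eps(T_a+\kappa u)+\cO(\rho),&
j&=\eps T_a\eta+\cO(\rho),
\end{align}
with absolute constants. For large $\tau$, therefore, $|q-(\eta-u)|<1/2$ on the circle. By Rouch\'e's theorem the circle encloses exactly one zero of $q$. This zero is $u_0$, because $q$ is positive at $\max(0,\eta-1)$ and negative at $\eta+1$. The poles $-\tau/T_c$ lie outside. So the residue is the integral over this circle, which also extends $f$ continuously to $\eta=0$. To leading order,
\begin{align}
f(\eta)\longrightarrow-\Res_{u=\eta}\frac{e^{-u}}{(\eta-u)^2}=e^{-\eta}.
\end{align}
Together with the uniform phase, this is Ericson's law: $S_{ab}/\sqrt{\sigma_0}$ tends to a standard complex Gaussian as $\tau\to\infty$.

\textit{Higher order corrections} ---
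Keeping the terms of order $\eps$ in Eq.~\eqref{eq:taylor}, we have on the circle
\begin{align}
L\left(\frac{h}{q^2}+\frac{2j}{q^3}\right)
=e^{-u}\left(\frac{1+\eps\phi_1}{(\eta-u)^2}+\frac{2\eps\phi_2}{(\eta-u)^3}+\cO(\rho)\right),
\end{align}
where $\phi_1(u)=T_a(u-1)+\kappa(u^2/2-u)$ and $\phi_2(u)=T_a\eta(1-u)+r_b^2u^2$. The remainder contributes $\cO(\rho e^{-\eta})$ to $f$. The coefficient of $\eps$ in $f$ is
\begin{align}\nonumber
\left[-(e^{-u}\phi_1)'+(e^{-u}\phi_2)''\right]_{u=\eta}
&=e^{-\eta}\left(T_a(\eta-2)+T_a\eta(3-\eta)+\left(\frac\kappa2+r_b^2\right)(\eta^2-4\eta+2)\right)\\
&=\alpha\,e^{-\eta}(\eta^2-4\eta+2).
\end{align}
Since $\rho e^{-\eta}=\cO(\eps^2(1+\eta)^{-\ell})$, this is Eq.~\eqref{eq:main}, and the theorem is proved.

\textit{Relation to the real and imaginary parts} ---
All other quantities follow by integration. The density of $z_a=\xi_1+i\xi_2$ in the plane is $f(|z_a|^2)/\pi$. On functions of $\eta=|z_a|^2$ the Laplacian acts as $\Delta=4\,\partial_\eta\,\eta\,\partial_\eta$, so Eq.~\eqref{eq:main} reads
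\begin{align}\label{eq:plane}
f(|z_a|^2)=\left(1+\frac{\alpha}{16\tau}\Delta^2\right)e^{-\xi_1^2-\xi_2^2}
+\cO\!\left(\tau^{-2}(1+|z_a|^2)^{-\ell}\right).
\end{align}
Take $\ell=2$ and integrate out one coordinate. For $s=1,2$, the density and the characteristic function of $x_s=\sqrt{\sigma_0}\,\xi_s$ are then, uniformly in $x_s$ and $k$,
\begin{align}\label{eq:P}
P_s(x_s)&=\frac{1}{\sqrt{\pi\sigma_0}}\left[e^{-\xi_s^2}\left(1+\frac{\alpha}{4\tau}\left(3-12\xi_s^2+4\xi_s^4\right)\right)+\cO(\tau^{-2})\right],\\\label{eq:R}
R_s(k)&=e^{-\sigma_0k^2/4}\left(1+\frac{\alpha\sigma_0^2k^4}{16\tau}\right)+\cO(\tau^{-2}).
\end{align}
With $\ell=n+2$, Eq.~\eqref{eq:main} gives $\langle\eta^n\rangle=n!\,(1+\alpha n(n-1)/\tau)+\cO(\tau^{-2})$. The average over the phase removes the odd moments of $x_s$ and contributes a factor $4^{-n}\binom{2n}{n}$ to the even ones. For each fixed $n$,
\begin{align}\label{eq:moments}
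\langle x_s^{2n}\rangle=\frac{(2n)!}{n!}\left(\frac{\sigma_0}{4}\right)^n\left(1+\frac{\alpha\,n(n-1)}{\tau}+\cO(\tau^{-2})\right).
\end{align}
The unscaled cross--section has the density $p(\sigma_{ab})=f(\sigma_{ab}/\sigma_0)/\sigma_0$. For fixed $T_a$ and $T_b$, the values at the origin are
\begin{align}\label{eq:origin}
P_s(0)=\frac{1}{\sqrt{\pi\sigma_0}}\left(1+\frac{3\alpha}{4\tau}\right)+\cO(\Xi^{-3/2}),\qquad
p(0)=\frac{\tau+2\alpha}{T_aT_b}+\cO(\Xi^{-1}).
\end{align}

\textit{Comparison with earlier results and with perfect coupling} ---
The calculation in Ref.~\cite{KCDG} is made for infinitely many weak channels. Assume, more generally, that $\sum_cT_c^2$ stays bounded. This allows arbitrary $T_a$ and $T_b$, with the remaining transmission spread over many weak channels. The limit $M\to\infty$ at fixed $\tau$ is covered because our bounds do not depend on $M$. Then $\kappa=\cO(1/\tau)$ can be moved into the remainders, and $\alpha$ becomes $1-T_a-T_b$. In terms of $g_c^+=2/T_c-1$ we have
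\begin{align}
\sigma_0=\frac{2}{(g_a^++1)(g_b^++1)\pi\Xi},\qquad
\frac{1-T_a-T_b}{\tau}=\frac{g_a^+g_b^+-g_a^+-g_b^+-3}{2(g_a^++1)(g_b^++1)\pi\Xi}.
\end{align}
With these substitutions, our Eqs.~\eqref{eq:moments}, \eqref{eq:R}, \eqref{eq:P} and \eqref{eq:main} become, in this order, Eqs.~(13), (14), (15) and (18) of Ref.~\cite{KCDG}. Our Eq.~\eqref{eq:origin} becomes Eqs.~(16) and (19) there.

If many channels are strong, the term $\kappa/2$ has to be kept. That higher powers of the $T_c$ enter the channel factor was noted in Appendix~B of Ref.~\cite{KCDG2}. Perfect coupling provides an independent check of the coefficient. If all $T_c=1$, then $S$ is Haar distributed and $p(\sigma_{ab})=(M-1)(1-\sigma_{ab})^{M-2}$. At fixed $\eta$,
\begin{align}
f(\eta)=\left(1-\frac1M\right)\left(1-\frac\eta M\right)^{M-2}
=e^{-\eta}\left(1-\frac{\eta^2-4\eta+2}{2M}\right)+\cO(M^{-2}).
\end{align}
This agrees with $\kappa=1$ and $\alpha=-1/2$. The weak channel coefficient would be $-1$.

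\textit{Conclusion} ---
For broken time-reversal invariance, the Ericson limit of an off-diagonal element and its first correction follow from the Poisson kernel by a linear change of variables, Gaussian integrals and one residue. Because the density itself is expanded, no series has to be resummed and no transform has to be inverted. The same argument supplies uniform error bounds and covers arbitrary transmission coefficients. We have not treated the orthogonal and symplectic cases.

\begin{thebibliography}{99}
\bibitem{Ericson} T. Ericson, Phys. Rev. Lett. \textbf{5}, 430 (1960).
\bibitem{AWM} D. Agassi, H. A. Weidenm\"uller, and G. Mantzouranis, Phys. Rep. \textbf{22}, 145 (1975).
\bibitem{PW} Z. Pluha\v{r} and H. A. Weidenm\"uller, Phys. Rev. E \textbf{88}, 022902 (2013).
\bibitem{KCDG} S. K\"ohnes, J. Che, B. Dietz, and T. Guhr, \textit{Exact Results for the Ericson Transition in Stochastic Quantum Scattering and Experimental Validation}, arXiv:2503.11516.
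\bibitem{KCDG2} S. K\"ohnes, J. Che, B. Dietz, and T. Guhr, \textit{Universality Emerging in a Universality: Derivation of the Ericson Transition in Stochastic Quantum Scattering and Experimental Validation}, arXiv:2603.12068.
\bibitem{KG} S. K\"ohnes and T. Guhr, arXiv:2610.00624 (symplectic case) and arXiv:2610.25103 (orthogonal case).
\bibitem{Kumar} S. Kumar, A. Nock, H.-J. Sommers, T. Guhr, B. Dietz, M. Miski-Oglu, A. Richter, and F. Sch\"afer, Phys. Rev. Lett. \textbf{111}, 030403 (2013).
\bibitem{Nock} A. Nock, S. Kumar, H.-J. Sommers, and T. Guhr, Ann. Phys. \textbf{342}, 103 (2014).
\bibitem{FyodorovKR} Y. V. Fyodorov, \textit{Kac-Rice inspired approach to non-Hermitian random matrices}, arXiv:2506.21058.
\bibitem{FK} Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. \textbf{273}, 561 (2007), arXiv:math-ph/0602032.
\bibitem{VK} P. Vidal and E. Kanzieper, arXiv:1111.5557; A. Jarosz, P. Vidal, and E. Kanzieper, arXiv:1412.7970.
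\bibitem{RFW} I. Rozhkov, Y. V. Fyodorov, and R. L. Weaver, Phys. Rev. E \textbf{68}, 016204 (2003).
\bibitem{FS} Y. V. Fyodorov and E. Safonova, Phys. Rev. E \textbf{108}, 044206 (2023).
\bibitem{MPS} P. A. Mello, P. Pereyra, and T. H. Seligman, Ann. Phys. \textbf{161}, 254 (1985).
\bibitem{FKN} Y. V. Fyodorov, B. A. Khoruzhenko, and A. Nock, J. Phys. A \textbf{46}, 262001 (2013), arXiv:1304.4368.
\bibitem{Brouwer} P. W. Brouwer, Phys. Rev. B \textbf{51}, 16878 (1995), arXiv:cond-mat/9501025.
\end{thebibliography}

\section*{Endmatter}

\textit{Appendix A: The determinant average} ---
Equation~\eqref{eq:FK} is the lowest moment treated in Ref.~\cite{FK}. Here is a direct proof. Put $m=M-1$. By continuity we may assume $B$ invertible, and extracting $|\det B|^2$ from both sides reduces the claim to $B=1$. By the singular value decomposition and the invariance of the Haar measure, we may take $A=\diag(A_1,\dots,A_m)$ with $A_i\ge0$. Then
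\begin{align}
\det(U+A)=\sum_{I\subseteq\{1,\dots,m\}}\det U_{I}\,\prod_{i\notin I}A_i ,
\end{align}
where $U_I$ is the principal submatrix on $I$. Multiplying the rows of $U$ by independent phases shows that different terms are orthogonal. The $\binom mn$ maximal minors formed from $n$ given rows have identically distributed squared moduli, which add up to one by the Cauchy--Binet formula. Hence, for $|I|=n$,
\begin{align}
\left\langle|\det U_I|^2\right\rangle=\binom mn^{-1}=M\int_0^1dy\,(1-y)^ny^{m-n}.
\end{align}
Summing over $I$ gives $M\int_0^1dy\prod_i(1-y+yA_i^2)$, as claimed.

\textit{Appendix B: Large cross--sections} ---
Let $\eta>\tau^{1/4}$, so that $\eta^{-8}<\tau^{-2}$. The explicit term in Eq.~\eqref{eq:main} is $\cO(\eta^{-\ell-8})$, and it suffices to prove the same bound for $f$. We may assume $\sigma_0\eta<1$, since $f$ vanishes otherwise.

Equation~\eqref{eq:quadratic} gives $\eta\le u_0(1+\eps u_0)$. For large $\tau$ it follows that $u_0\ge2$ and $1\le\eta\le2u_0^2$. We evaluate Eq.~\eqref{eq:residue} on the circle $|u-u_0|=1$. There $\mathrm{Re}\,u\ge u_0/2$ and $1\le|1+\eps T_cu|\le2u_0$, so $|h|\le1$ and $|j|\le6u_0^2$. The factorization in Eq.~\eqref{eq:quadratic} gives $|q|\ge1/(2u_0^2)$. Thus $f=\cO(u_0^8\max|L|)$. For $1\le n\le\tau-1$, two applications of Bernoulli's inequality yield
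\begin{align}
\frac1{|L|}\ge\prod_{c\ne a}\left(1+\frac{\eps T_cu_0}{2}\right)
\ge\left(1+\frac{\eps u_0}{2}\right)^{\tau-1}
\ge\left(1+\frac{(\tau-1)\eps u_0}{2n}\right)^{n}
\ge\left(\frac{u_0}{4n}\right)^n .
\end{align}
Choosing $n=2\ell+24$, we find $f=\cO(u_0^{-2\ell-16})=\cO(\eta^{-\ell-8})$, with constants that depend only on $\ell$.

\end{document}
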